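\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CATT}{\mathrm{CATT}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Minimax Stacks for Triple Differences]{Minimax Stacks for Triple Differences under Unknown Cohort-Specific Serial Correlation}
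\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stacked triple differences (DDD) has been presented as giving up precision in return for simple comparisons and a pairwise identifying assumption. I show that it need give up nothing in the worst case over serial correlation. The setting is a balanced panel of independent units without covariates. Outcome changes over at most $K+1$ periods obey a common variance bound; their correlations are unrestricted and may differ across cohorts. For any fixed convex average of cohort effects at event-time $K$, I find the exact finite-sample minimax mean squared error over all estimators, granting parallel changes-in-trends for all cohorts and periods. With $G$ adoption dates, it is attained by at most $2G-1$ four-cell stacks, which need only the pairwise assumption. A cohort may enter several stacks, and a water-filling rule selects them. Conversely, every minimax estimator that is linear in the cell means is an average of clean stacks. Pooling all clean cohorts by size can multiply the maximum risk by up to four, and imputation can multiply it by any amount. The minimax risk is at most $K+5$ times the best linear unbiased variance under random-walk errors that meet the variance bound, and at most $2(K+5)$ times that under white noise. All three constants are sharp.
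\end{abstract}

\maketitle

\section{Motivation and Introduction}

Triple differences (DDD) evaluates a policy by comparing eligible with ineligible units, in groups that do and do not adopt it, before and after adoption. When adoption is staggered, many such comparisons are available, and an estimator is a rule for combining them. The three-way fixed-effects regression includes comparisons with treated units \citep{strezhnev}. Imputation \citep{bjs} and the GMM procedure of \citet{ortiz} avoid these and draw on many untreated cohorts at once.

\citet{hsieh} proposes a more selective rule, following the stacked difference-in-differences of \citet{cengiz} and \citet{wing}. A \emph{stack} pairs one treated cohort with one cohort that stays untreated throughout the event window. It has four cells, and it measures all changes from the last period before adoption. Parallel changes-in-trends is then needed only for the pairs actually used. Hsieh describes this as a trade of efficiency for transparency and a weaker assumption, and leaves the choice of pairs to the researcher.

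This paper asks whether a trade is necessary. Suppose a researcher believes parallel changes-in-trends for every cohort and every period, and may use any estimator. Is there a reason of precision alone to throw away most comparisons and stack? If so, which stacks should she build?

Serial correlation supplies such a reason. Applied work allows it to be arbitrary when computing standard errors \citep{bdm}, and I allow the same when choosing the estimator. Units are independent, and outcome changes over the length of an event window have bounded variance. The covariance matrix is otherwise free in every cell. For a fixed convex average of cohort effects at the end of the window, Theorem~\ref{thm:main} gives the exact minimax mean squared error over all estimators. It is attained by fewer than two stacks per adoption date on average. Each stack has the form in Hsieh's definition, although I let a treated cohort enter more than one. The global assumption therefore buys no worst-case precision over the pairwise assumption for these stacks.

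The structure of a stack is also forced. Theorem~\ref{thm:unique} shows that a minimax estimator that is linear in the cell means must be a convex combination of stacks, with their usual baseline and with comparison cohorts that are clean for the whole window. The harmonic weights of Hsieh's regression acquire a meaning as well. Under a common effect, their largest possible sum, when no unit is counted more than once, is exactly the minimax precision (Theorem~\ref{thm:ols}). Finally, I compute how much pooling and imputation can lose in the worst case, and how far the minimax risk can lie above the efficient variance when errors are a random walk or white noise.

Existing efficiency results for staggered designs work at a given covariance. \citet{bjs} treat spherical errors, and \citet{harmon} treats random walks. \citet{csx} obtain semiparametrically efficient difference-in-differences estimators by estimating the covariances, and \citet{chaudhuri} develops feasible GLS. Such estimators can beat a stack at a particular law. My lower bound shows that they cannot improve its guarantee, even when the covariances are revealed to them. \citet{dechaisemartin} studies a different minimax problem, in which the worst case is over bounded treatment effects.

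The closest idea is that of \citet{cocci}. They show that when the correlations among moments are unknown, minimizing the worst-case asymptotic variance amounts to selecting a just-identified set of moments. Here the unknown correlations lie within independent cohorts, so selection across periods competes with averaging across cohorts. The contribution is to solve that problem in finite samples and to show that its solution is a stacked design. The lower bound uses a hardest one-dimensional submodel, as in \citet{donoho}. The program that selects the stacks is a relative of the scheduling problem of \citet{yds}, where pooling corresponds to the average-rate rule. The factor of four is the constant in Hardy's inequality \citep{hlp}.

Section~\ref{sec:setup} states the model. Section~\ref{sec:minimax} solves the minimax problem, Section~\ref{sec:ols} connects the solution to the stacked regression, and Section~\ref{sec:trade} compares it with other estimators. The appendices contain the proofs.

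\section{Setup and Assumptions}\label{sec:setup}

\subsection{Notation}

Every unit $i$ is observed in periods $1,\dots,T$. It has an eligibility indicator $Q_i\in\{0,1\}$ and a cohort $S_i\in\calS\subseteq\{2,\dots,T+1\}$, the date at which its group adopts the policy. The date $T+1$ stands for never adopting, and I assume $T+1\in\calS$. There are $G=|\calS|-1$ adoption dates. I condition on cell membership throughout, and cell $(h,q)$ contains $n_{h,q}\ge1$ units. The \emph{effective size} and the \emph{eligibility gap} of cohort $h$ are
\[
m_h=\Big(\frac1{n_{h,1}}+\frac1{n_{h,0}}\Big)^{-1},\qquad Z_{h,t}=\overline Y_{h,1,t}-\overline Y_{h,0,t},
\]
where $\overline Y_{h,q,t}$ is a cell mean. Write $Y_{i,t}(\infty)$ for the untreated potential outcome and $Z_{h,t}(\infty)$ for the corresponding gap.

Fix a horizon $K\ge0$. The cohorts observed at that horizon form the set $\calG=\{g\in\calS:g+K\le T\}$, assumed nonempty. The admissible comparison cohorts for $g\in\calG$ are $\calC(g)=\{h\in\calS:h>g+K\}$. The stack $(g,h)$, with $h\in\calC(g)$, yields the triple difference
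\begin{equation}\label{eq:stack}
\widehat\tau_{gh}=(Z_{g,g+K}-Z_{g,g-1})-(Z_{h,g+K}-Z_{h,g-1}).
\end{equation}
Let $\CATT(g,e)$ be the mean of $Y_{i,g+e}-Y_{i,g+e}(\infty)$ in cell $(g,1)$. The target is
\[
\theta_w=\sum_{g\in\calG}w_g\,\CATT(g,K),
\]
where the $w_g$ are fixed, nonnegative and sum to one. Cohort-size weights and equal weights are examples. Set $w_h=0$ for $h\notin\calG$.

\subsection{Assumptions}

\begin{assumption}[Sampling, no anticipation and no spillover]\label{as:sampling}
Units are independent, identically distributed within each cell, and have finite second moments. Moreover, $Y_{i,t}=Y_{i,t}(\infty)$ unless $Q_i=1$ and $t\ge S_i$.
\end{assumption}

\begin{assumption}[Global parallel changes-in-trends]\label{as:global}
There are constants $\alpha_h$ and $\lambda_t$ such that $\E Z_{h,t}(\infty)=\alpha_h+\lambda_t$ for all $h$ and $t$.
\end{assumption}

I grant Assumption~\ref{as:global} to every competitor of the stacked estimator. The stack $(g,h)$ itself is unbiased for $\CATT(g,K)$ under a single \emph{pairwise} restriction,
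\begin{equation}\label{eq:pairwise}
\E[Z_{g,g+K}(\infty)-Z_{g,g-1}(\infty)]=\E[Z_{h,g+K}(\infty)-Z_{h,g-1}(\infty)].
\end{equation}

\begin{assumption}[Bounded noise within a window]\label{as:noise}
For a fixed $\sigma>0$ and every unit, $\Var(Y_{i,t}-Y_{i,s})\le\sigma^2$ whenever $|t-s|\le K+1$.
\end{assumption}

Assumption~\ref{as:noise} permits white noise, autoregressions, random walks, random unit trends and random treatment effects. It does not require stationarity or equal covariances across cells. None of the estimators below uses the value of $\sigma$.

Let $\calP$ be the set of laws satisfying Assumptions~\ref{as:sampling}--\ref{as:noise}. The \emph{maximum risk} of an estimator $\widehat\theta$ is $\sup_{P\in\calP}\E_P(\widehat\theta-\theta_w)^2$.

\section{Which Estimator Is Minimax?}\label{sec:minimax}

\subsection{Stacking Plans}

\begin{defn}[Stacking plan]
A \emph{plan} for $w$ is a collection $f_{gh}\ge0$, for $g\in\calG$ and $h\in\calC(g)$, with $\sum_hf_{gh}=w_g$. Its estimator is $\widehat\theta_f=\sum_{g,h}f_{gh}\widehat\tau_{gh}$. The \emph{comparison weight}, \emph{load} and \emph{level} of cohort $h$ are
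\[
\ell_h=\sum_gf_{gh},\qquad x_h=w_h+\ell_h,\qquad y_h=x_h/m_h.
\]
Put $R(f)=\sum_{h\in\calS}x_h^2/m_h$ and $R^*(w)=\min_fR(f)$. A minimizing plan is \emph{optimal}.
\end{defn}

\begin{prop}[Risk of a plan]\label{prop:risk}
Suppose Assumptions~\ref{as:sampling} and~\ref{as:noise} hold, and \eqref{eq:pairwise} holds whenever $f_{gh}>0$. Then $\widehat\theta_f$ is unbiased for $\theta_w$, with variance at most $\sigma^2R(f)$. Some law in $\calP$ attains this bound.
\end{prop}

In the worst case, the errors that a cohort brings to its different stacks reinforce one another. Only its total load matters, whether it serves as the treated cohort or as the comparison. A good plan therefore keeps the levels as even as the adoption dates allow.

\begin{prop}[Water-filling]\label{prop:water}
A plan is optimal if and only if
\begin{equation}\label{eq:kkt}
f_{gh}>0\quad\Longrightarrow\quad y_h=\min_{h'\in\calC(g)}y_{h'}.
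\end{equation}
The following steps give an optimal plan with at most $2G-1$ stacks.
\begin{enumerate}
\item Start from $y_h=w_h/m_h$. Visit the cohorts $g$ with $w_g>0$ from latest to earliest. At each, solve $\sum_{h\in\calC(g)}m_h(z-y_h)_+=w_g$ for $z$, and replace $y_h$ by $\max\{y_h,z\}$ for all $h\in\calC(g)$.
\item Set $\ell_h=m_hy_h-w_h$. Cut $[0,1)$ into consecutive intervals of lengths $w_g$ in date order, and separately into intervals of lengths $\ell_h$ in date order. Let $f_{gh}$ be the length of the overlap of interval $g$ in the first partition with interval $h$ in the second.
\end{enumerate}
\end{prop}

\begin{ex}[Three adoption dates]\label{ex:three}
Let $K=0$, $T=4$ and $\calS=\{2,3,4,5\}$, with $m_h=m$ and $w_2=w_3=w_4=1/3$. The optimal loads are $(3,5,5,5)/9$, and the algorithm returns
\[
(f_{23},f_{24},f_{34},f_{35},f_{45})=(2,1,1,2,3)/9.
\]
Thus $R^*(w)=28/(27m)$. Using only the never-treated cohort gives $R(f)=4/(3m)$.
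\end{ex}

\subsection{The Minimax Risk}

\begin{theorem}[Optimal stacks are minimax]\label{thm:main}
For every design and every $w$,
\[
\inf_{\widehat\theta}\ \sup_{P\in\calP}\ \E_P(\widehat\theta-\theta_w)^2=\sigma^2R^*(w),
\]
where the infimum is over all estimators. Every optimal plan attains this value. Its maximum risk is unchanged if Assumption~\ref{as:global} is replaced by \eqref{eq:pairwise} for the stacks it uses. The lower bound already holds on a Gaussian submodel with known covariance matrices.
\end{theorem}

Earlier baseline periods, cohorts that adopt partway through a window, and data-dependent weights can all help at particular laws. None of them lowers the maximum risk. The proof constructs, from the optimal levels, a common time effect and a set of treatment effects whose combined shape in each cohort is also a permissible shape for that cohort's noise. The panel then reduces to one normal observation per unit.

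The theorem also says when it is best to compare only with the never-treated, as both applications in \citet{hsieh} do.

\begin{cor}[Never-treated comparisons]\label{cor:never}
Let $g_0$ be the earliest cohort with $w_g>0$. The plan that uses only the never-treated cohort is minimax over $\calP$ if and only if $w_h/m_h\ge1/m_{T+1}$ for every $h\in\calC(g_0)$ with $h\le T$.
\end{cor}

For instance, suppose all adopting cohorts lie in $\calG$, two of them are more than $K$ periods apart, and $w_g\propto m_g$. The condition then says that the never-treated cohort has at least half of the total effective size.

\begin{remark}[Other horizons and other sampling units]
The variance bound in Proposition~\ref{prop:risk} holds, with the same proof, when the same stacks are evaluated at any event-time $0\le e\le K$. An optimal plan is therefore also minimax over $\calP$ for the largest of these $K+1$ mean squared errors. If the independent sampling units are groups, each contributing one gap series that obeys Assumption~\ref{as:noise}, Theorem~\ref{thm:main} holds with $m_h$ equal to the number of groups in cohort $h$. The only change in the lower bound is to take $\kappa_i=y_h$ in Lemma~\ref{lem:submodel}. This version covers stacked difference-in-differences as well.
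\end{remark}

\subsection{Minimax Linear Estimators Must Stack}

In a balanced panel without covariates, the fixed-effects regression, imputation and GMM with fixed weights are all linear in the cell means. Within this class, Theorem~\ref{thm:main} has a converse.

\begin{theorem}[Necessity of stacking]\label{thm:unique}
An affine function of the cell means, with nonrandom coefficients, is minimax over $\calP$ if and only if it equals $\widehat\theta_f$ for an optimal plan $f$.
\end{theorem}

The competing estimators may use any baseline, switch comparison cohorts inside a window, or give comparisons negative weight. Minimaxity leaves only those that can be written as convex combinations of \eqref{eq:stack}.

\subsection{Errors with Bounded Variance}

Assumption~\ref{as:noise} allows errors to drift over long spans. One might suspect that stacks are optimal only because that assumption is stated in terms of the window. Consider instead the class $\calP_\infty\subseteq\calP$ in which $\Var(Y_{i,t}-Y_{i,s})\le\sigma^2$ for \emph{all} $s$ and $t$. It covers an arbitrary unit effect plus arbitrarily correlated errors of variance at most $\sigma^2/4$.

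\begin{theorem}[A common baseline]\label{thm:bounded}
The minimax risk for $\theta_w$ over $\calP_\infty$, among all estimators, is $\sigma^2R^*_\infty(w)$, where
\[
R^*_\infty(w)=\min_f\sum_{h\in\calS}\frac{\max\{w_h,\ell_h\}^2}{m_h}.
\]
It is attained by a minimizing plan in which every stack uses period $1$ as its baseline in place of $g-1$. Moreover, $R^*_\infty(w)\le R^*(w)\le4R^*_\infty(w)$.
\end{theorem}

An average of clean four-cell comparisons is again minimax. The common baseline lets a cohort's baseline error cancel between its role as a treated cohort and its role as a comparison.

\section{What Does the Stacked Regression Achieve?}\label{sec:ols}

Index the stacks in use by $j=(g,h)$. In stack $j$, give every unit of cohort $k\in\{g,h\}$ a regression weight $\pi_{j,k}>0$. Regress the long differences $Y_{i,t}-Y_{i,g-1}$ on event-time treatment indicators, with stack-by-cohort-by-time and stack-by-eligibility-by-time fixed effects. As in Proposition~4.3 of \citet{hsieh}, the coefficient at event-time $K$ is
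\begin{equation}\label{eq:ols}
\widehat\tau_K=\frac{\sum_jV_j\widehat\tau_j}{\sum_jV_j},\qquad
V_j=\Big(\frac1{\pi_{j,g}m_g}+\frac1{\pi_{j,h}m_h}\Big)^{-1}.
\end{equation}
Any plan can be run as one such regression, by taking $\pi_{j,k}=f_j/m_k$.

Call a choice of stacks and weights an \emph{allocation} if $\sum_j\pi_{j,k}\le1$ for every cohort $k$. An allocation counts no unit more than once in total. Let $R^\circ=\min_wR^*(w)$ and $M=\sum_hm_h$.

\begin{theorem}[Harmonic weights measure minimax precision]\label{thm:ols}
\leavevmode
\begin{enumerate}
\item[(i)] The maximum of $\sum_jV_j$ over allocations is $1/R^\circ$. It is attained at $\pi_{j,k}=f_j/x_k$, where $f$ is any plan with $R(f)=R^\circ$.
\item[(ii)] Restrict $\calP$ to laws with $\CATT(g,K)=\tau$ for all $g\in\calG$. The minimax risk for $\tau$, among all estimators, is $\sigma^2R^\circ$. The coefficient $\widehat\tau_K$ attains it under every maximizing allocation.
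\item[(iii)] Suppose that no $K+1$ consecutive dates, counting $T+1$ as a date, carry effective size greater than $M/2$. Then $R^\circ=4/M$, and (ii) remains true if effects are known to be common across cohorts at every event-time.
\end{enumerate}
\end{theorem}

If the numbers $\pi_{j,k}n_{k,q}$ are integers, one can instead divide the units themselves among the stacks in these proportions. The stacks are then independent, and stack $j$ has variance at most $\sigma^2/V_j$. The \emph{unweighted} regression on this partition of the sample has the same guarantee.

Under the homogeneity in part~(iii), comparisons with already-treated cohorts are valid too. Even they do not lower the maximum risk.

\section{What Is Traded?}\label{sec:trade}

\subsection{Pooling and Imputation in the Worst Case}

Let $N_t=\sum_{h>t}m_h$. The \emph{pooled} plan $f^{\mathrm{pool}}_{gh}=w_gm_h/N_{g+K}$ uses every clean cohort in proportion to its effective size. When the long differences have equal variances, it is the minimum-variance combination of the stacks for each given $g$. It is then the GMM estimator of \citet{ortiz} without covariates, evaluated at its population weights.

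\begin{theorem}[Maximum risk of the alternatives]\label{thm:rivals}
Over $\calP$, the following statements hold.
\begin{enumerate}
\item[(i)] The maximum risk of the pooled plan is at most $4\sigma^2R^*(w)$. No smaller constant holds for all designs and horizons, even with cohort-size weights.
\item[(ii)] For every $K$, the ratio of the maximum risk of least-squares imputation to the minimax risk is unbounded over designs.
\end{enumerate}
\end{theorem}

The worst-case law in part~(i) gives equal variances to all long differences in use. Knowing the GMM weights for each cohort therefore does not remove the loss. The loss can also be small: in Example~\ref{ex:three}, the pooled plan has $R(f)=19/(18m)$, within two percent of the optimum.

\subsection{Stacking When Errors Are Well Behaved}

Let $v_{\mathrm{RW}}$ be the smallest variance of a linear estimator that is unbiased under Assumptions~\ref{as:sampling} and~\ref{as:global}, when errors are random walks with innovation variance $\sigma^2/(K+1)$. Define $v_{\mathrm{WN}}$ in the same way for white noise of variance $\sigma^2/2$. Both processes meet Assumption~\ref{as:noise} with equality at lag $K+1$.

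\begin{theorem}[The cost of the guarantee]\label{thm:price}
For every design and every $w$,
\[
\sigma^2R^*(w)\le(K+5)\,v_{\mathrm{RW}}\qquad\text{and}\qquad\sigma^2R^*(w)\le2(K+5)\,v_{\mathrm{WN}}.
\]
For every $K$, neither constant can be lowered.
\end{theorem}

The left side is the variance of the optimal stacks under their least favorable errors. On the right, the competitor is evaluated under the errors for which it was designed. The factor does not depend on the number of cohorts, their sizes or the length of the panel.

\begin{remark}[Cohort-specific covariances matter]
Theorem~\ref{thm:main} does not extend to the smaller model in which all cells share one covariance matrix. Take $K=0$ and $g<g'$ in that model. The covariance of the pooled estimates for $g$ and $g'$ is a multiple of
\[
-\frac1{N_g}+\sum_{h>g'}\frac{m_h}{N_gN_{g'}}=0.
\]
The pooled plan thus has variance at most $\sigma^2\sum_gw_g^2(1/m_g+1/N_g)$. In Example~\ref{ex:three} this is $29\sigma^2/(54m)$, well below $\sigma^2R^*(w)$. A better guarantee is available, but it comes from an added restriction on the covariances.
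\end{remark}

\begin{thebibliography}{99}

\bibitem[Bertrand et~al.(2004)]{bdm} Bertrand, M., Duflo, E., and Mullainathan, S. (2004). How much should we trust differences-in-differences estimates? \emph{Quarterly Journal of Economics}, 119(1):249--275.

\bibitem[Borusyak et~al.(2024)]{bjs} Borusyak, K., Jaravel, X., and Spiess, J. (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Review of Economic Studies}, 91(6):3253--3285.

\bibitem[Cengiz et~al.(2019)]{cengiz} Cengiz, D., Dube, A., Lindner, A., and Zipperer, B. (2019). The effect of minimum wages on low-wage jobs. \emph{Quarterly Journal of Economics}, 134(3):1405--1454.

\bibitem[Chaudhuri(2026)]{chaudhuri} Chaudhuri, S. (2026). Targeted feasible generalized least squares. arXiv:2611.35281.

\bibitem[Chen et~al.(2025)]{csx} Chen, X., Sant'Anna, P. H. C., and Xie, H. (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.

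\bibitem[Cocci and Plagborg-M{\o}ller(2021)]{cocci} Cocci, M. D. and Plagborg-M{\o}ller, M. (2021). Standard errors for calibrated parameters. arXiv:2109.08109.

\bibitem[de~Chaisemartin(2021)]{dechaisemartin} de Chaisemartin, C. (2021). Trading-off bias and variance when the size of the treatment effect is bounded. arXiv:2105.08766.

\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1):238--270.

\bibitem[Hardy et~al.(1952)]{hlp} Hardy, G. H., Littlewood, J. E., and P\'olya, G. (1952). \emph{Inequalities}. Cambridge University Press, second edition.

\bibitem[Harmon(2023)]{harmon} Harmon, N. A. (2023). Difference-in-differences and efficient estimation of treatment effects. Working paper, University of Copenhagen.

\bibitem[Hsieh(2026)]{hsieh} Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.

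\bibitem[Ortiz-Villavicencio and Sant'Anna(2025)]{ortiz} Ortiz-Villavicencio, M. and Sant'Anna, P. H. C. (2025). Better understanding triple differences estimators. arXiv:2505.09942.

\bibitem[Strezhnev(2023)]{strezhnev} Strezhnev, A. (2023). Decomposing triple-differences regression under staggered adoption. arXiv:2307.02735.

\bibitem[Wing et~al.(2024)]{wing} Wing, C., Freedman, S., and Hollingsworth, A. (2024). Stacked difference-in-differences. NBER Working Paper 32054.

\bibitem[Yao et~al.(1995)]{yds} Yao, F., Demers, A., and Shenker, S. (1995). A scheduling model for reduced CPU energy. In \emph{Proceedings of the 36th Annual Symposium on Foundations of Computer Science}, pages 374--382.

\end{thebibliography}

\appendix

\section{Proofs of the Minimax Results}

\subsection*{Notation}
Time series such as $Y_i$ and $Z_h$ are vectors in $\R^T$. Let $\delta_t$ be the $t$th coordinate vector, and put $d_u=\delta_{u+K}-\delta_{u-1}$ for $2\le u\le T-K$. Define
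\[
\Phi=\{\phi\in\R^T:|\phi(t)-\phi(s)|\le1\text{ whenever }|t-s|\le K+1\},\qquad
\psi_h(t)=\frac{|t-h+1|}{K+1}.
\]
Note that $\psi_h\in\Phi$. The variables $\xi_i$ are independent standard normals. If $\Sigma_{h,q}$ is the covariance matrix in cell $(h,q)$, independence gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_h\ip{A_h}{Z_h}\Big)=\sum_{h,q}\frac{A_h^\top\Sigma_{h,q}A_h}{n_{h,q}}.
\end{equation}
For any $\phi_h\in\Phi$, the law with $Y_i=Y_i(\infty)=\sigma\xi_i\phi_{S_i}$ belongs to $\calP$. Under it, \eqref{eq:var} equals
\begin{equation}\label{eq:rankone}
\sigma^2\sum_h\ip{A_h}{\phi_h}^2/m_h.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Unbiasedness follows from \eqref{eq:pairwise} and $\sum_hf_{gh}=w_g$. We have $\widehat\theta_f=\sum_h\ip{A_h}{Z_h}$ with
\begin{equation}\label{eq:Af}
A_h=w_hd_h-\sum_gf_{gh}d_g,
\end{equation}
where the first term is absent if $h\notin\calG$. Each $\ip{d_u}{Y_i}$ has standard deviation at most $\sigma$. By Minkowski's inequality, $\ip{A_h}{Y_i}$ has standard deviation at most $\sigma x_h$, and \eqref{eq:var} gives the bound.

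For equality, take $\phi_h=\psi_h$ in \eqref{eq:rankone}. Since $\ip{d_h}{\psi_h}=1$, and $\ip{d_g}{\psi_h}=-1$ when $g+K<h$, we get $\ip{A_h}{\psi_h}=x_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:water}]
The plans form a product of simplices, and $R$ is convex with $\partial R/\partial f_{gh}=2y_h$. Hence \eqref{eq:kkt} is necessary and sufficient.

When the first step visits $g$, provisionally set $f_{gh}=m_h(z-y_h)_+$. Immediately afterwards, every cohort that received weight has the lowest level in $\calC(g)$. A subsequent visit to $g'<g$ applies one nondecreasing map to all levels in $\calC(g')\supseteq\calC(g)$, which preserves this property. The provisional plan therefore satisfies \eqref{eq:kkt}.

That plan has $\sum_{h>g+K}\ell_h\ge\sum_{g'\ge g}w_{g'}$ for each $g\in\calG$. So in the second step, the interval of $g$ is covered by intervals of cohorts in $\calC(g)$. The overlaps form a plan with the same loads, which is thus optimal. Each partition has at most $G$ nonempty intervals, because the never-treated cohort has $w_h=0$ and the earliest cohort has $\ell_h=0$. Their common refinement has at most $2G-1$ intervals.
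\end{proof}

The lower bounds rest on two lemmas. The first turns a family of paths into a normal location problem. The second constructs the paths.

\begin{lemma}[A one-dimensional submodel]\label{lem:submodel}
Let $y_h\ge0$ be not all zero, and let $F\in\R^T$. Suppose that $\mu_h=y_h\phi_h$ with $\phi_h\in\Phi$, and that $\mu_h(t)=-F(t)$ for $t<h$. There are Gaussian laws $P_\vartheta\in\calP$, $\vartheta\in\R$, whose covariances do not depend on $\vartheta$, such that
\[
\CATT(g,e)=\vartheta\,\{\mu_g(g+e)+F(g+e)\}
\quad\text{and}\quad
\inf_{\widehat\vartheta}\sup_\vartheta\E_\vartheta(\widehat\vartheta-\vartheta)^2\ge\frac{\sigma^2}{\sum_hm_hy_h^2}.
\]
If each $\phi_h$ takes values in an interval of length one, these laws belong to $\calP_\infty$.
\end{lemma}

\begin{proof}
For unit $i$ in cell $(h,q)$, set
\[
\kappa_i=(2q-1)\frac{m_hy_h}{n_{h,q}},\qquad X_i=\vartheta\kappa_i+\sigma\xi_i,\qquad Y_i=X_i\phi_h.
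\]
Then $\Var(Y_{i,t}-Y_{i,s})=\sigma^2(\phi_h(t)-\phi_h(s))^2$, which gives the required variance bounds. By the definition of $m_h$,
\[
\E Z_h=\vartheta\mu_h,\qquad\sum_i\kappa_i^2=\sum_hm_hy_h^2.
\]
For treated observations, define $Y_{i,t}(\infty)=Y_{i,t}-\vartheta\{\mu_h(t)+F(t)\}$. For all others, define $Y_{i,t}(\infty)=Y_{i,t}$. Then $\E Z_{h,t}(\infty)=-\vartheta F(t)$ for all $h$ and $t$. Thus Assumptions~\ref{as:sampling} and~\ref{as:global} hold, with the stated effects.

The observed data are a function of $(X_i)$. Under a $N(0,v)$ prior, the posterior variance of $\vartheta$ given $(X_i)$ is $(1/v+\sum_i\kappa_i^2/\sigma^2)^{-1}$. This bounds the maximum risk of every estimator from below. Let $v\to\infty$.
\end{proof}

\begin{lemma}[Least favorable paths]\label{lem:paths}
Given $y_h\ge0$, let $\rho(t)=\min\{y_h:h\in\calS,\ h>t\}$ for $1\le t\le T$, and let $\rho(t)=0$ for $t\le0$. Choose any $b_h\in[0,y_h]$, and put
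\[
F(t)=\sum_{r\ge0}\rho\big(t-r(K+1)\big),\qquad
\mu_h(t)=\begin{cases}-F(t),&t<h,\\ b_h-F(h-1),&t\ge h.\end{cases}
\]
Then $\mu_h=y_h\phi_h$ for some $\phi_h\in\Phi$, and $\mu_g(g+K)+F(g+K)=b_g+\rho(g+K)$ for $g\in\calG$.
\end{lemma}

\begin{proof}
Both $\rho$ and $F$ are nondecreasing, and $F(t)-F(t-K-1)=\rho(t)$. Taking $t=g+K$ gives the last claim. It also follows that
\begin{equation}\label{eq:stair}
0\le F(t)-F(s)\le\rho(t)\le y_h\qquad\text{when }t-K-1\le s\le t<h.
\end{equation}
Now let $s<t\le s+K+1$. If $t<h$, then \eqref{eq:stair} gives $|\mu_h(t)-\mu_h(s)|\le y_h$. If $s\ge h$, the difference is zero. If $s<h\le t$, it equals $b_h-\{F(h-1)-F(s)\}$, a difference of two numbers in $[0,y_h]$. So $\mu_h/y_h\in\Phi$ when $y_h>0$. When $y_h=0$, we have $b_h=0$ and $F(t)=0$ for $t<h$. Then $\mu_h=0$, and we take $\phi_h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
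Proposition~\ref{prop:risk} gives the upper bound and the claim about the pairwise assumption. For the lower bound, let $y$ be the levels of an optimal plan and write $R^*=R^*(w)>0$. Condition \eqref{eq:kkt} says that $y_h=\rho(g+K)$ whenever $f_{gh}>0$. Hence
\begin{equation}\label{eq:dual}
R^*=\sum_hm_hy_h^2=\sum_h(w_h+\ell_h)y_h=\sum_{g\in\calG}w_g\{y_g+\rho(g+K)\}.
\end{equation}
Apply Lemma~\ref{lem:paths} with $b_h=y_h$, and then Lemma~\ref{lem:submodel}. By \eqref{eq:dual}, $\theta_w=\vartheta R^*$ on the resulting submodel. Every estimator of $\theta_w$ therefore has maximum risk at least $(R^*)^2\sigma^2/R^*=\sigma^2R^*$.
\end{proof}

The covariance matrices in this submodel are singular, but the bound does not depend on that. Replace $\sigma^2$ by $\sigma^2-2\varepsilon$ and add independent Gaussian white noise of variance $\varepsilon$. This keeps the laws in $\calP$ and cannot make estimation easier. Now let $\varepsilon\to0$.

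\begin{proof}[Proof of Corollary~\ref{cor:never}]
By Proposition~\ref{prop:risk} and Theorem~\ref{thm:main}, a plan is minimax exactly when it is optimal. The never-treated plan has $y_{T+1}=1/m_{T+1}$ and $y_h=w_h/m_h$ otherwise. The sets $\calC(g)$ are nested, so \eqref{eq:kkt} reduces to the stated condition.
\end{proof}

\begin{lemma}[Linear estimators]\label{lem:linear}
An affine function of the cell means has bounded bias for $\theta_w$ over $\calP$ if and only if it equals $c+\sum_h\ip{A_h}{Z_h}$ with
\begin{equation}\label{eq:unbiased}
\sum_tA_h(t)=0,\qquad\sum_hA_h=0,\qquad A_h(t)=w_h\one\{t=h+K\}\ \text{ for }t\ge h.
\end{equation}
Its bias is then $c$.
\end{lemma}

\begin{proof}
The mean paths of the ineligible cells are unrestricted. Given those paths, the mean gaps are $\alpha_h+\lambda_t+\tau_{h,t}\one\{t\ge h\}$, with $\alpha$, $\lambda$ and $\tau$ unrestricted. The bias is affine in these parameters, so it is bounded exactly when all their coefficients vanish. The ineligible paths force the estimator to depend only on the gaps. The coefficients of $\alpha$, $\lambda$ and $\tau$ give the three conditions.
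\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Only necessity remains. For a vector $A$ whose entries sum to zero, linear programming duality gives
\begin{equation}\label{eq:norm}
\|A\|:=\max_{\phi\in\Phi}\ip A\phi
=\min\Big\{\sum|\gamma_{st}|:A=\sum_{0<t-s\le K+1}\gamma_{st}(\delta_t-\delta_s)\Big\}.
\end{equation}
Write the minimax estimator as in Lemma~\ref{lem:linear}. Choosing a maximizing $\phi_h$ for each cohort in \eqref{eq:rankone} shows that
\begin{equation}\label{eq:budget}
c^2+\sigma^2\sum_h\|A_h\|^2/m_h\le\sigma^2R^*.
\end{equation}

\emph{Step 1. The norms equal the optimal loads.} Take $y$, $F$ and $\mu_h$ from the proof of Theorem~\ref{thm:main}. By \eqref{eq:unbiased} and \eqref{eq:dual},
\[
R^*=\sum_h\ip{A_h}{\mu_h+F}=\sum_h\ip{A_h}{\mu_h}\le\sum_hy_h\|A_h\|\le\sqrt{R^*}\Big(\sum_h\frac{\|A_h\|^2}{m_h}\Big)^{1/2}.
\]
Together with \eqref{eq:budget}, this forces $c=0$ and equality in the Cauchy--Schwarz inequality. Thus $\|A_h\|=m_hy_h$. The loads of any plan sum to two, so $\sum_h\|A_h\|=2$.

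\emph{Step 2. Only differences over a full window appear.} Write
\[
\psi_h(t)=\frac{h-1-t}{K+1}+\frac{2(t-h+1)_+}{K+1}.
\]
Then \eqref{eq:unbiased} gives $\sum_h\ip{A_h}{\psi_h}=2\sum_gw_g=2$. Each term is at most $\|A_h\|$, so $\ip{A_h}{\psi_h}=\|A_h\|$ for every $h$.

In a minimizing representation of $A_h$ in \eqref{eq:norm}, every nonzero $\gamma_{st}$ must therefore satisfy $\psi_h(t)-\psi_h(s)=\operatorname{sign}\gamma_{st}$. The value $+1$ requires $t-s=K+1$ and $s\ge h-1$. The value $-1$ requires $t-s=K+1$ and $t\le h-1$. Hence
\[
A_h=\sum_{u\ge h}\Gamma_{hu}d_u-\sum_{u<h-K}\Gamma_{hu}d_u,\qquad\Gamma_{hu}\ge0,\qquad\sum_u\Gamma_{hu}=\|A_h\|.
\]

\emph{Step 3. The coefficients form a plan.} Restrict $A_h$ to the periods $t\ge h$. The second sum vanishes there. The restricted vectors $d_u$ with $u\ge h$ are linearly independent, since their last nonzero entries are distinct, and $d_h$ restricts to $\delta_{h+K}$. For $h\in\calG$, \eqref{eq:unbiased} now gives $\Gamma_{hh}=w_h$ and $\Gamma_{hu}=0$ for $u>h$. For $h\notin\calG$, the first sum is empty.

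Next, $\sum_hA_h=0$ and the independence of the $d_u$ give $\sum_{h>u+K}\Gamma_{hu}=w_u$ for every $u$. In particular, these coefficients vanish when $u\notin\calG$. Thus $f_{gh}=\Gamma_{hg}$ is a plan, and $A_h$ has the form \eqref{eq:Af}. Its loads are $\|A_h\|=m_hy_h$, so it is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
\emph{Step 1. Upper bound.} With baseline $1$, the estimator is unbiased and has coefficients
\[
A_h=w_h\delta_{h+K}-\sum_gf_{gh}\delta_{g+K}+(\ell_h-w_h)\delta_1.
\]
These entries sum to zero, and the positive ones sum to $\max\{w_h,\ell_h\}$. So $A_h$ is a nonnegative combination of differences $\delta_t-\delta_s$ with that total coefficient. Minkowski's inequality and \eqref{eq:var} give the bound.

\emph{Step 2. An equivalent program.} The number $R^*_\infty(w)$ is the minimum of $\sum_ha_h^2/m_h$ subject to
\[
a_h\ge w_h\quad(h\in\calS),\qquad\sum_{h>g+K}a_h\ge\sum_{g'\ge g}w_{g'}\quad(g\in\calG).
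\]
Indeed, any plan gives the feasible point $a_h=\max\{w_h,\ell_h\}$. Conversely, treat a feasible $a$ as a list of capacities, and assign the weights $w_g$ from latest to earliest. The constraints leave capacity at least $w_g$ in $\calC(g)$ at each stage. This gives a plan with $\ell_h\le a_h$.

\emph{Step 3. Lower bound.} At the minimum, put $y_h=a_h/m_h$. The constraints are affine, so there are multipliers $\beta_h,\nu_g\ge0$ with
\[
y_h=\beta_h+F(h-1),\qquad\text{where }F(t)=\sum_{g:\,g+K\le t}\nu_g.
\]
Complementary slackness gives
\[
R^*_\infty(w)=\sum_hm_hy_h^2=\sum_h\beta_hw_h+\sum_g\nu_g\sum_{g'\ge g}w_{g'}=\sum_gw_g\{\beta_g+F(g+K)\}.
\]
Set $\mu_h(t)=-F(t)$ for $t<h$ and $\mu_h(t)=\beta_h$ for $t\ge h$. Its values lie in $[-F(h-1),\beta_h]$, an interval of length $y_h$ that contains zero. Lemma~\ref{lem:submodel} gives a submodel of $\calP_\infty$ on which $\theta_w=\vartheta R^*_\infty(w)$, and the lower bound follows.

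The last assertion follows from $\max\{w_h,\ell_h\}\le w_h+\ell_h\le2\max\{w_h,\ell_h\}$.
\end{proof}

\section{Proof of the Regression Result}

I first verify \eqref{eq:ols}. The fixed effects act separately on each stack and period. In one such block, let $\omega$ denote the total regression weight of a cell. Consider the function equal to $\pm V_j/\omega$ on the four cells, with the signs of the triple difference. It is orthogonal to the fixed effects. Its interaction contrast is $V_j\sum1/\omega=1$, the same as that of the treatment indicator, so it is the residual of that indicator. Its weighted sum of squares is $V_j$. At event-time $K$, its weighted product with the outcome is $V_j\widehat\tau_j$. Different event-times occupy different blocks, and the Frisch--Waugh--Lovell theorem gives \eqref{eq:ols}.

\begin{proof}[Proof of Theorem~\ref{thm:ols}]
\emph{Part (i).} An allocation induces the plan $f_j=V_j/\sum_{j'}V_{j'}$, for some weights $w$. Since $\sum_j\pi_{j,k}\le1$, the Cauchy--Schwarz inequality gives $x_k^2\le\sum_{j\ni k}f_j^2/\pi_{j,k}$. Therefore
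\begin{equation}\label{eq:alloc}
R^\circ\le R(f)\le\sum_jf_j^2/V_j=\Big(\sum_jV_j\Big)^{-1}.
\end{equation}
Conversely, a plan with $R(f)=R^\circ$ minimizes $R$ over all probability vectors on admissible pairs. In that problem, the derivative with respect to $f_{gh}$ is $2(y_g+y_h)$. Also, $\sum_{g,h}f_{gh}(y_g+y_h)=\sum_kx_ky_k=R^\circ$. The first-order conditions are thus
\begin{equation}\label{eq:cover}
y_g+y_h\ge R^\circ\ \text{ for all admissible }(g,h),\qquad\text{with equality if }f_{gh}>0.
\end{equation}
The weights $\pi_{j,k}=f_j/x_k$, on the stacks with $f_j>0$, form an allocation. It has $V_j=f_j/(y_g+y_h)=f_j/R^\circ$, and these sum to $1/R^\circ$.

\emph{Part (ii).} The upper bound follows from \eqref{eq:alloc} and Proposition~\ref{prop:risk}. For the lower bound, take the levels in \eqref{eq:cover}. Every level is at most $R^\circ$, because a cohort with positive level belongs to a stack in use. With \eqref{eq:cover}, this shows that
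\[
b_g:=R^\circ-\rho(g+K)\in[0,y_g]\qquad\text{for }g\in\calG.
\]
Put $b_h=0$ for the other cohorts. Lemmas~\ref{lem:paths} and~\ref{lem:submodel} give a submodel with $\CATT(g,K)=\vartheta R^\circ$ for all $g\in\calG$. Since $\sum_hm_hy_h^2=R^\circ$, the minimax risk is at least $\sigma^2R^\circ$.

\emph{Part (iii).} Loads sum to two, so $R^\circ\ge4/M$ by the Cauchy--Schwarz inequality. Lay out the cohorts in date order as half-open intervals of lengths $m_h$ in $[0,M)$. Pair each $z<M/2$ with $z+M/2$. If these points belong to cohorts $g$ and $h$, the dates from $g$ to $h$ carry size greater than $M/2$. Hence $h>g+K$. Let $f_{gh}$ be $2/M$ times the length of the set of such $z$. This plan has $x_h=2m_h/M$ and $R(f)=4/M$.

For the lower bound under full homogeneity, apply Lemma~\ref{lem:submodel} with
\[
y_h=1,\qquad F(t)=\frac t{K+1},\qquad\mu_h(t)=\psi_h(t)-\frac{h-1}{K+1}.
\]
Then $\CATT(g,e)=2\vartheta(e+1)/(K+1)$ for every cohort. Thus $\tau=2\vartheta$, and the minimax risk is at least $4\sigma^2/M$.
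\end{proof}

\section{Proofs of the Comparison Results}

\begin{proof}[Proof of Theorem~\ref{thm:rivals}]
\emph{Step 1. The bound for pooling.} Let $f$ be optimal, and put
\[
u_h=\frac{w_h}{m_h},\qquad v_h=\frac{\ell_h}{m_h},\qquad c_h=\sum_{g<h-K}\frac{w_g}{N_{g+K}}.
\]
The optimal levels are $u_h+v_h$, and the pooled levels are $u_h+c_h$. Expanding the square,
\[
\sum_hm_hc_h^2=\sum_{g,g'}\frac{w_gw_{g'}}{N_{\min\{g,g'\}+K}}
\le2\sum_gw_g\sum_{g'\le g}\frac{w_{g'}}{N_{g'+K}}
\le2\sum_{g,h}f_{gh}c_h=2\sum_hm_hv_hc_h.
\]
For nonnegative $u$, $v$ and $c$,
\[
(u+c)^2+2(2vc-c^2)=u^2+2c(u+2v)-c^2\le u^2+(u+2v)^2\le4(u+v)^2.
\]
Apply this at each $h$, multiply by $m_h$ and sum. By the previous display, the terms $2m_h(2v_hc_h-c_h^2)$ have a nonnegative sum. Hence $R(f^{\mathrm{pool}})\le4R^*(w)$, and Proposition~\ref{prop:risk} applies.

\emph{Step 2. Sharpness.} Let $K=k-1$, $T=2k$ and $\calS=\{2,\dots,2k+1\}$. Then $\calG=\{2,\dots,k+1\}$. For $1\le r\le k$, cohort $g=k+2-r$ can use exactly the last $r$ cohorts. Give the last $k$ cohorts effective size one. Give both cells of cohort $k+2-r$ the size $\lceil Br^{-1/2}\rceil$, and let $B\to\infty$.

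The cohort-size weights tend to $Cr^{-1/2}$, where $C$ is a normalizing constant, and the terms $w_g^2/m_g$ vanish. Put $H_k=\sum_{r\le k}1/r$. The plan that pairs $g$ with $g+k$ has $R(f)\to C^2H_k$. Under pooling, the $r$th cohort from the end has limiting load
\[
C\sum_{r'=r}^k(r')^{-3/2}\ge2C\big(r^{-1/2}-(k+1)^{-1/2}\big).
\]
Since $\sum_{r\le k}r^{-1/2}\le2\sqrt k$, the squared loads sum to at least $C^2(4H_k-16)$. The ratio therefore approaches four as $k\to\infty$.

\emph{Step 3. Imputation.} Let $\calS=\{g,T+1\}$ and $T=g+K$. Fit unit, cohort-by-time and eligibility-by-time effects to the untreated observations. In each period $t\ge g$, the three untreated cell means are fitted by three free parameters. The difference between the two cohorts' untreated gaps is thus estimated by its average over periods $1,\dots,g-1$. So imputation equals \eqref{eq:stack} with that average as the baseline. Taking $\phi_h(t)=t/(K+1)$ in \eqref{eq:rankone} gives it variance
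\[
\Big(\frac{g/2+K}{K+1}\Big)^2\sigma^2R^*(w).
\]
Let $g\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Define
\[
W_t=\sum_{t-K\le g\le t}w_g,\qquad U=\sum_g\frac{w_g^2}{m_g},\qquad D=\sum_{t=2}^T\frac{W_t^2}{N_t},\qquad D'=\sum_g\frac{w_g^2}{N_{g+K}}.
\]

\emph{Step 1. The benchmarks.} Averaging the coefficients of a linear estimator within cells preserves its mean and cannot raise its variance. It is therefore enough to consider coefficients satisfying \eqref{eq:unbiased}.

Under white noise, the variance is $(\sigma^2/2)\sum_{h,t}A_h(t)^2/m_h$. At $t=g+K$ we have $A_g(t)=w_g$ and $\sum_{h>t}A_h(t)=-w_g$.

Under a random walk, the variance is $\{\sigma^2/(K+1)\}\sum_h\sum_{t\ge2}\widetilde A_h(t)^2/m_h$, where $\widetilde A_h(t)=\sum_{s\ge t}A_h(s)$. The constraints on these tail sums are exactly $\widetilde A_h(t)=w_h\one\{t\le h+K\}$ for $t\ge h$, and $\sum_{h>t}\widetilde A_h(t)=-W_t$.

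Minimizing period by period gives
\begin{equation}\label{eq:bench}
v_{\mathrm{WN}}\ge\frac{\sigma^2}2(U+D'),\qquad v_{\mathrm{RW}}=\sigma^2\Big(U+\frac D{K+1}\Big).
\end{equation}

\emph{Step 2. The inequalities.} Take the optimal levels and the associated $\rho$. Since $\rho(g-1)\le y_g$, \eqref{eq:dual} implies
\begin{equation}\label{eq:split}
R^*\le2\sum_gw_gy_g+J\le2\sqrt{UR^*}+J,\qquad J:=\sum_gw_g\{\rho(g+K)-\rho(g-1)\}.
\end{equation}
Let $\eta_t=\rho(t)^2-\rho(t-1)^2\ge0$. Exchanging sums gives
\[
\sum_{t=1}^TN_t\eta_t=\sum_hm_h\rho(h-1)^2\le R^*.
\]
I bound $J$ twice, using the Cauchy--Schwarz inequality and the fact that $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. First, $J=\sum_tW_t\{\rho(t)-\rho(t-1)\}$, so $J^2\le DR^*$. Second,
\[
J^2\le D'\sum_gN_{g+K}\sum_{t=g}^{g+K}\eta_t\le(K+1)D'R^*,
\]
because $N_{g+K}\le N_t$ in the inner sum and each $t$ occurs for at most $K+1$ cohorts. Substituting in \eqref{eq:split},
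\[
\sqrt{R^*}\le2\sqrt U+\sqrt{K+1}\,\sqrt{\min\{D/(K+1),\,D'\}}.
\]
By Cauchy--Schwarz once more, $R^*\le(K+5)\big(U+\min\{D/(K+1),D'\}\big)$. Both claims follow from \eqref{eq:bench}.

\emph{Step 3. Sharpness.} Place large cohorts of effective size $B$ at the dates $g_0,\dots,g_0+K$. Place small cohorts of effective size one at $g_0+K+r(K+1)$ for $r=1,\dots,k+1$, the last of these dates being $T+1$. Spread total weight $u=2/(K+3)$ evenly over the $k$ small adopting cohorts. Give the remaining weight $v=(K+1)/(K+3)$ to the large ones.

No large cohort is an admissible comparison. In every plan, the small cohorts therefore carry total load $2u+v$, and
\[
R^*(w)\ge(2u+v)^2/(k+1).
\]
Let $B\to\infty$, so that $U\to u^2/k$. The small cohorts' weights contribute $O(k^{-2}\log k)$ to both $D$ and $D'$, for fixed $K$.

For the random walk, put all of $v$ on $g_0$. Since $N_t\ge B$ for $t<g_0+K$, its contribution to $D$ tends to $v^2/(k+1)$.

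For white noise, divide $v$ evenly among the large cohorts. Their contribution to $D'$ is $v^2/\{(K+1)(k+1)\}$. The bound in \eqref{eq:bench} is approached as $g_0\to\infty$, by the pooled plan with the average of periods $1,\dots,g_0-1$ as its baseline.

Finally, let $k\to\infty$. In their respective designs, $\sigma^2R^*/v_{\mathrm{RW}}$ and $\sigma^2R^*/(2v_{\mathrm{WN}})$ both have lower limit at least
\[
\frac{(2u+v)^2}{u^2+v^2/(K+1)}=K+5.\qedhere
\]
\end{proof}

\end{document}
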